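# The Price of Hidden, Independently Varying Update Quality in Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quality-aware federated learning (FL) weights each local update by the mini-batch size behind it. We ask how much of the resulting gain survives when the server is not told the updates' quality. We consider smooth non-convex losses in unrestricted dimension, one fresh stochastic gradient per user and round, qualities drawn independently across users and rounds, and noise restricted only by its variance. First, suppose that data are IID and that each update uses a single sample with probability at least 2/3. Up to logarithmic factors, every server then needs as many rounds in the worst case as if all updates used a single sample. This holds even if the other updates are exact gradients, in which case hiding the mini-batch sizes raises the number of rounds for gradient norm $\epsilon$ from order $\epsilon^{-2}$ to nearly $\epsilon^{-4}$. Second, for any distribution of the variances with finite mean, we bound the number of rounds from both sides in terms of an explicit clipping radius. These bounds agree up to logarithmic factors in the number of rounds and in the accuracy, unless between about one third and one half of the updates have noise below the target accuracy. That range remains open.**

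***Index Terms*—Federated learning, update quality, non-convex optimization, lower bounds.**

## I. Introduction

In federated learning (FL) [1], a server trains a model from updates that users compute on their own devices. The effort behind an update changes with the device's load, energy and wireless channel, so some updates are far more accurate than others. Zhao and Gong [2] measure the *quality* of an update by its variance and control it through the mini-batch size. Their server weights updates by their mini-batch sizes, and their non-convex bound depends on the total mini-batch size of each round. A few users with large mini-batches can therefore make up for many users with small ones.

This design requires the server to know which updates are the good ones. A mini-batch size, however, is a private action that the server may be unable to verify [3]. One might hope to recover the missing information from the updates themselves. Accurate updates lie close together, the true gradient changes continuously, and the server can keep the whole history. If this worked, quality-awareness would be only a convenience.

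In this paper, we show that it can fail completely. Two difficulties must be overcome. 1) Hiding the true gradient among decoys at one point is easy, but it forces only one statistical test. A server could follow each decoy to its end and then test the end points. To force a new test at every stage, the decoys must be mixed with the truth again and again. 2) The standard hard instances for stochastic optimization hide the next descent direction, and a single exact gradient reveals it. We need an instance that remains hard although exact gradients keep arriving.

Our contributions are as follows. The lower bounds concern the worst case over smooth non-convex losses and bounded-variance noise, with qualities drawn independently across users and rounds.

- For IID data, we prove that large mini-batches improve a quality-blind server's number of rounds by at most logarithmic factors, provided that each update uses a single sample with probability at least $2/3$ (Theorem 1). The large mini-batches may even be infinite.
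- For a general distribution of variances, we prove a lower bound in terms of a clipping radius (Theorem 2), and we give an algorithm with an upper bound of the same form (Theorem 3). For variances in a bounded positive range and high accuracy, a blind server pays for their arithmetic mean, while an aware server pays only for their harmonic mean (Corollary 1).
- When every update is either exact or uses a single sample, we determine the value of random audits up to logarithmic factors, for a fixed share of at most one third exact updates (Corollary 2). We also show that the obstacle largely disappears if users' types are fixed over time (Proposition 2).

Section II discusses related work, and Section III gives the model. Section IV presents the lower bounds, and Section V the server designs. Section VI compares them, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

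**Learning with Heterogeneous Quality.** Besides [2], Tyurin [4] obtains optimal time complexities under arbitrary computation speeds, using a server that counts the samples it receives. Chen, Wei and Luo [5] study node-dependent variances that are fixed over time. Zhang et al. [6] adapt to a changing noise level by estimating moments, under restrictions on its variation. In our setting, past qualities say nothing about the present one.

**Lower Bounds for Stochastic Optimization.** SGD finds a point of gradient norm $\epsilon$ with $O(\epsilon^{-4})$ samples [7]. The closest earlier result is the matching lower bound of Arjevani et al. [8], which builds on [9]. Woodworth et al. [10] use a related oracle for distributed convex problems. Up to logarithmic factors, Theorem 1 extends the bound of [8] to an oracle that returns the exact gradient on a third of its calls. We borrow from [8], [9] the use of a chain of stages and of rare informative samples. Our staircase of shifted coordinates is modeled on Nemirovski's function [11], and smoothing by convolution is standard [12]. The new ingredient is a family of exponentially many losses that shows only three candidate gradients at each point the server is likely to reach.

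**Unknown Variances and Untrusted Updates.** Mean estimation with unknown, unequal variances has been studied mainly for Gaussian or symmetric noise, where averaging can be greatly improved [13]–[15]. Our hard noise is skewed. Hiding a minority of good data among look-alike clusters is the basic obstacle in list-decodable learning [16], where a little verified data can select from the final list. Karimireddy, He and Jaggi [17] show that permutation-invariant methods have an error floor against Byzantine users. All our users are unbiased, so there is no floor and the question is the rate. Our algorithm combines their centered clipping with the majority-ball estimate of [18].

## III. Federated Learning with Hidden Update Quality

**Training Process.** The loss $F:\mathbb R^d\to\mathbb R$ is $L$-smooth and satisfies $F(0)-\inf F\le\Delta$. In each round, the server sends a model $\mathbf w$ to each of $N$ users, possibly a different model to each. Every user returns one stochastic gradient at that model, computed with fresh randomness, and nothing else. Finally the server outputs $\hat{\mathbf w}$. It succeeds if $\|\nabla F(\hat{\mathbf w})\|\le\epsilon$.

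**Mini-Batch Model.** All users sample from one distribution, with $E\nabla f(\mathbf w;\xi)=\nabla F(\mathbf w)$ and $E\|\nabla f(\mathbf w;\xi)-\nabla F(\mathbf w)\|^2\le\sigma^2$. An update is the average of $D$ per-sample gradients. The size $D\in\{1,2,\dots,\infty\}$ is drawn independently for every update from a fixed law. The value $D=\infty$ stands for the exact gradient.

**General Quality Model.** Every update has a quality $q\ge0$, drawn independently from a fixed law with finite mean. Given $q$ and $\mathbf w$, the update has mean $\nabla F(\mathbf w)$ and variance at most $q$. Its conditional law is otherwise arbitrary. The mini-batch model is a special case with $q=\sigma^2/D$.

**Aware and Blind Servers.** An *aware* server sees the quality of every update, and a *blind* server does not. Both know all parameters, the law of the quality, and the sender of each update. Both may use randomization and unlimited memory and computation. Let $R_{\rm aware}$ and $R_{\rm blind}$ be the least numbers of rounds that guarantee success with probability at least $1/2$ on every instance, in every dimension.

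We write
$$X\triangleq\frac{L\Delta}{\epsilon^2},\qquad \ell\triangleq\ln\Big(2+N+X+\frac{\sigma^2}{\epsilon^2}\Big),$$
where $\sigma^2$ means $E[q]$ in the general model. We assume $X\ge1$. The letters $c$ and $C$ denote positive constants, which are universal unless stated otherwise.

Plain averaging and inverse-variance weighting give two standard baselines.

**Proposition 1:** In the general quality model,
$$R_{\rm blind}\le CX\Big(1+\frac{E[q]}{N\epsilon^2}\Big),\qquad R_{\rm aware}\le CX\Big(1+\frac1{N\,E\min\{1,\epsilon^2/q\}}\Big).\tag{1}$$

## IV. Lower Bound Analysis

### A. Case of Hidden Mini-Batch Sizes

**Theorem 1:** In the mini-batch model, suppose $\Pr(D=1)\ge2/3$ and $X\ge C\ell^3$. Then
$$R_{\rm blind}\ge\frac c{\ell^5}\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{N\epsilon^4}\Big).\tag{2}$$
The hard instances have dimension at most $X$.

*Remark 1:* Apart from the factor $\ell^{-5}$, (2) is the number of rounds that SGD needs when every mini-batch has size one. It does not depend on how large the other mini-batches are. Giving every user the same mini-batch size $\lfloor E[D]\rfloor$, when this is finite, would divide the second term of the SGD bound by that size. With a blind server, the same average computation can thus be almost entirely wasted by spending it unevenly.

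*Remark 2:* The proof hides a random binary word in each stage of training. Reading the word corresponds to walking down a binary tree. At each junction the server sees three candidate gradients, which mean "left", "right" and "you have already gone wrong". The unordered triple is the same for every hidden word. Single-sample updates imitate the two false candidates, and rare outliers keep them unbiased. The server must therefore wait for an outlier in every stage, or search exponentially many words.

### B. Case of General Quality Distributions

For $\beta\in(0,1)$ and $\delta>0$, define
$$A(s)\triangleq E\min\{q,s^2\},\qquad r_\beta\triangleq\min\{r\ge0:\Pr(q\le r^2)\ge\beta\},$$
$$s_\beta(\delta)\triangleq\min\{s\ge r_\beta:\ A(s)\le\delta s\}.\tag{3}$$
Clipping updates at radius $s$ causes a bias of order at most $A(s)/s$. Thus $s_\beta(\delta)$ is the smallest radius that covers the noise level of a $\beta$ fraction of the updates and keeps this bound below $\delta$.

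**Theorem 2:** Fix $\beta\in(0,1/3)$. In the general quality model, if $X\ge C\ell^3$, then
$$R_{\rm blind}\ge\frac{cX}{\ell^5}\Big(1+\frac{s_\beta(C\ell^2\epsilon)}{N\epsilon}\Big),\tag{4}$$
where $c$ and $C$ depend only on $\beta$.

**Corollary 1:** In the general quality model, suppose $0<q_{\min}\le q\le q_{\max}$, $X\ge C\ell^3$, and $C\ell^2\epsilon<\sqrt{q_{\min}E[q]/q_{\max}}$. Then
$$R_{\rm blind}\ge\frac{cX}{\ell^7}\Big(1+\frac{E[q]}{N\epsilon^2}\Big),\qquad R_{\rm aware}\le CX\Big(1+\frac{1/E[1/q]}{N\epsilon^2}\Big).$$

*Remark 3:* In this regime, plain averaging is optimal for a blind server up to logarithmic factors. The constants do not depend on the law of $q$. Awareness therefore improves the noise term by the ratio of the arithmetic mean to the harmonic mean of the variances, up to the factor $\ell^7$.

## V. Server Design under Hidden Quality

### A. Case of No Quality Information

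Algorithm 1 first locates the gradient roughly and then averages updates clipped around that location.

**Algorithm 1: Quality-blind training**

```
Input: radius τ, sample sizes n0 and n1, number of steps S;
w_0 ← 0;
for t = 0, 1, ..., S−1 do
    collect n0 + n1 updates at w_t;
    among the first n0 updates, choose as pilot the one that is the
        center of the smallest ball holding more than n0/2 of them;
    project the other n1 updates onto the ball of radius τ around the pilot;
    h_t ← average of the projected updates;
    w_{t+1} ← w_t − h_t / L;
return w_t for a uniformly random t < S.
```

**Theorem 3:** Fix $\beta\in(1/2,1)$. In the general quality model, Algorithm 1 with the parameters in Appendix D gives
$$R_{\rm blind}\le CX\Big(1+\frac{\ln(2+X)}N+\frac{s_\beta(c\epsilon)}{N\epsilon}\Big),\tag{5}$$
where $c$ and $C$ depend only on $\beta$.

*Remark 4:* To compare (4) and (5), take $\beta<1/3$ and $\beta'>1/2$. For $s<r_{\beta'}$ we have $A(s)\ge(1-\beta')s^2$. Hence $s_\beta(\delta)=s_{\beta'}(\delta)$ whenever $r_\beta>\delta/(1-\beta')$. If instead $r_{\beta'}\le\delta$, then both radii are at most $\delta$. In either case, with $\delta=C\ell^2\epsilon$, the lower bound at accuracy $\epsilon$ matches the upper bound at accuracy $\delta/c$ up to a power of $\ell$. We do not settle the remaining case, in which between about one third and one half of the updates have noise below this scale.

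### B. Case of Random Audits

**Corollary 2:** Under the assumptions of Theorem 1, suppose that each update's mini-batch size is disclosed independently with probability $\gamma$. Then every server needs at least
$$\frac{cX}{\ell^5}\Big(1+\frac1{N(\gamma+\epsilon^2/\sigma^2)}\Big)$$
rounds. If $\Pr(D=\infty)=\alpha$, then $CX\big(1+1/(N(\alpha\gamma+\epsilon^2/\sigma^2))\big)$ rounds suffice.

For a fixed $\alpha\in(0,1/3]$, it is thus nearly optimal either to average everything or to use only the audited exact updates. Audits do not make the unaudited exact updates usable.

### C. Case of Time-Invariant Quality

**Proposition 2:** Suppose that each user is assigned a type once, independently: $D=\infty$ in all rounds with probability $\alpha>0$, and $D=1$ in all rounds otherwise. If $N\ge\lceil2/\alpha\rceil$, a blind server succeeds with probability at least $1/2$ within $C\big(X+\sigma^2/(\alpha^2N\epsilon^2)\big)$ rounds.

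Here the statistical cost is added to $X$, whereas in (2) it is multiplied by $X$. The variation of quality over time is what makes blindness so expensive.

## VI. Performance Comparison

We compare the bounds analytically. Let each update be exact with probability $\alpha>0$ and use a single sample otherwise. Fix $L,\Delta,\sigma,N,\alpha$ and let $\epsilon\to0$. Tildes hide powers of $\ln(1/\epsilon)$.

| Server | Condition | Rounds | Result |
|---|---|---|---|
| Aware | any $\alpha$ | $O(\epsilon^{-2})$ | Proposition 1 |
| Blind, fixed types | $N\ge\lceil2/\alpha\rceil$ | $O(\epsilon^{-2})$ | Proposition 2 |
| Blind | $\alpha>1/2$ | $\tilde O(\epsilon^{-2})$ | Theorem 3 |
| Blind | $\alpha\le1/3$ | $\tilde\Theta(\epsilon^{-4})$ | Theorem 1, Proposition 1 |
| Blind | $1/3<\alpha\le1/2$ | open, at most $O(\epsilon^{-4})$ | Proposition 1 |

A large majority of good updates is not enough if they are themselves noisy. In the general model, let $q=1$ with probability $0.99$ and $q=1/\epsilon$ otherwise. By Corollary 1 and Proposition 1, an aware server needs $O(\epsilon^{-4})$ rounds and a blind server needs $\tilde\Theta(\epsilon^{-5})$.

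## VII. Conclusion and Future Work

We have studied the value of knowing update quality in smooth non-convex FL. When qualities vary independently and the noise is restricted only by its variance, the information cannot in general be recovered from the updates. A blind server can lose essentially the entire benefit of large mini-batches.

The main open case is a share of accurate updates between one third and one half. Only two candidate gradients can then look alike, and our construction needs three. It is also open whether the logarithmic factors are necessary, and what changes if a user evaluates one mini-batch at several models or also reports loss values.

## Appendix

### A. The Hard Family

Fix integers $m,T\ge1$ and put $M=4m+5$. Write $y=(y^1,\dots,y^T)$ with blocks $y^k\in\mathbb R^m$. The secret is $b=(b^1,\dots,b^T)$ with $b^k\in\{\pm1\}^m$. A point $x$ *matches* block $k$ if $b^k_ix^k_i>0$ for all $i$. The *box* around $x$ is $B=x+[-1/16,1/16]^{mT}$. Define
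$$\langle t\rangle_u^{u'}=\min\{\max\{t,u\},u'\}-u,\qquad \mu_k(y)=\min_{1\le i\le m}(i+b^k_iy^k_i),$$
and the gates $G_1=M$ and $G_k=2(\mu_{k-1}-2m-2)$ for $k\ge2$.

Fix a block $k$. For a word $v\in\{\pm1\}^j$ with $0\le j\le m$, let
$$\rho_v(y)=\min\Big\{G_k(y),\ \min_{1\le i\le j}(i+v_iy^k_i)\Big\}.$$
Each $\rho_v$ is 2-Lipschitz in the maximum norm, so it varies by at most $1/4$ on a box. For $j<m$ and $\chi=\pm1$, write $v\chi$ for the extended word and set
$$J_{v,\chi}=\langle\rho_v\rangle_{j+1/2}^{j+3/4}+\langle\rho_{v\chi}\rangle_{j+3/4}^{j+3/2},\qquad J_{v,0}=0.$$

For each $v$ with $j<m$, choose a bijection $\pi_v:\{1,2,3\}\to\{0,+1,-1\}$ by a fixed rule depending only on $b^k$. We require $\pi_v(1)=b^k_{j+1}$ if $v$ is a prefix of $b^k$, and $\pi_v(1)=0$ otherwise. For $j+1<m$, this implies
$$\pi_v(a)=\chi\ne0\ \Longrightarrow\ \pi_{v\chi}(a)\ne0.\tag{6}$$
Indeed, if $v\chi$ is a prefix of $b^k$, then $a=1$. Otherwise $a\neq1$ and $\pi_{v\chi}(1)=0$. Finally, define
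$$H_k^a=\sum_{|v|<m}J_{v,\pi_v(a)}\quad(a=1,2,3),\qquad \Lambda_k=H_k^1+\langle\rho_{b^k}\rangle_{m+1/2}^M.$$

**Lemma 1:** Each $H_k^a$ is 8-Lipschitz and takes values in $[0,m]$. On every box, the multiset $\{H_k^1,H_k^2,H_k^3\}$, with each function taken modulo additive constants, does not depend on $b^k$.

*Proof:* Call a word $v$ of length $j<m$ *live* if $\rho_v>j+1/2$ somewhere on the box $B$ around $x$. Liveness does not depend on $b^k$. If $v$ is not live, all $J_{v,\chi}$ vanish on $B$. If $v$ is live, then $v_i=\operatorname{sign}(x_i^k)$ for $i\le j$, and all prefixes of $v$ are live.

If no word is live, all three functions vanish on $B$. Otherwise, the live words are the prefixes of one word $u$. There are at most $m$ of them and $0\le J_{v,\chi}\le1$, which gives the range.

Suppose $v$ and $v\chi$ are live, with $|v|=j$. Then $\rho_{v\chi}>j+5/4$ throughout $B$. Hence $\rho_v>j+3/4$ and $\chi y^k_{j+1}>1/4$ on $B$. The latter gives $\rho_{v(-\chi)}<j+3/4$, so $J_{v,-\chi}$ is constant on $B$. If moreover $v\chi\ne u$, then $\rho_{v\chi}\ge\rho_u>j+2$ on $B$, and $J_{v,\chi}$ is constant too.

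Thus the only possibly non-constant terms are $J_{u,+1}$, $J_{u,-1}$, and $J^*=J_{v,\chi}$ with $v\chi=u$. We take $J^*=0$ if $u$ is empty. Each $H_k^a$ contains at most two of these terms, and each term is 4-Lipschitz.

If $J^*$ is constant on $B$, the multiset is $\{0,J_{u,+1},J_{u,-1}\}$. Otherwise $\rho_u<|u|+1/2$ somewhere on $B$, and so $\rho_u<|u|+3/4$ throughout $B$. Then $J_{u,+1}=J_{u,-1}$ on $B$, and by (6) the multiset is $\{0,J_{u,+1},J_{u,+1}+J^*\}$. Neither case involves $b^k$. ∎

Let $\Pi=\{Z\in\mathbb R^3:Z_1+Z_2+Z_3=1\}$, which contains the unit vectors $e_1,e_2,e_3$. For $Z\in\Pi$, put
$$O_k=1-\frac1m\max_{l\ge k}\langle\mu_l\rangle_{m+1}^{2m+1},$$
$$\phi_b(y;Z)=\|y\|_1-2m\sum_{k=1}^T\Big[\Lambda_k+O_k\sum_{a=1}^3Z_a(H_k^a-H_k^1)\Big].\tag{7}$$
Let $U$ have independent coordinates with density $16\cos^2(8\pi t)$ on $[-1/16,1/16]$. Define
$$f_b(x;Z)=E_U\,\phi_b(x+U;Z),\qquad F_b=f_b(\cdot\,;e_1).$$
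The loss $f_b$ is affine in $Z$. Its gradient at $x$ depends only on the restriction of $\phi_b$ to the box around $x$, modulo constants.

**Lemma 2:** There is a universal $C_0\ge1$ such that:

1. $F_b$ is $C_0m$-smooth and $F_b(0)-\inf F_b\le C_0m^2T$.
2. $\|\nabla f_b(x;Z)-\nabla F_b(x)\|\le C_0m\|Z-e_1\|$ for all $x$ and $Z$.
3. If $x$ does not match block $T$, then $\|\nabla F_b(x)\|\ge1$.

*Proof:* 1) The coordinate density has Fisher information $(16\pi)^2$, and the coordinate scores are independent with mean zero. The derivative of the density of $U$ in any unit direction therefore has $L^1$ norm at most $16\pi$. So smoothing turns a $K$-Lipschitz function into a $16\pi K$-smooth one.

Apply this to each coordinate of $\|y\|_1$ and to each $\Lambda_k$, which is 10-Lipschitz. The $\Lambda_k$ with even $k$ involve disjoint sets of blocks, as do those with odd $k$. This proves smoothness. The range bound follows from $0\le\Lambda_k\le M$.

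2\) On a given box, let $k$ be the largest index for which $G_k>0$ somewhere. All $H_l^a$ with $l>k$ vanish on the box. If $k>1$, then $\mu_{k-1}>2m+1$ on the box, so $O_l=0$ there for all $l<k$. Only the $k$th term of (7) can therefore depend on $Z$. Since $O_k\in[0,1]$ is $(1/m)$-Lipschitz, Lemma 1 shows that $O_k(H_k^a-H_k^1)$ is 17-Lipschitz. The claim follows.

3\) Use the signed coordinates $z_i^k=b_i^kx_i^k$. Every $\Lambda_k$ is nondecreasing in all of them. If some $z_i^k\le-1/16$, then $\partial F_b/\partial z_i^k\le-1$, and we are done.

Otherwise all signed coordinates exceed $-1/8$ on the box. For the length-$j$ prefix $v$ of $b^k$, the terms of $\rho_{b^k}$ that are missing from $\rho_v$ then exceed $j+3/4$. Replacing $\rho_v$ by $\rho_{b^k}$ thus changes none of the clipped terms of $\Lambda_k$. These terms add up to
$$\Lambda_k=\langle\min\{G_k,\mu_k\}\rangle_{1/2}^M .$$

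Let $k$ be the first block with $\mu_k(x)\le M-1/16$. It exists because $\mu_T(x)\le m$. On the box we have $G_k\ge M$ and $7/8\le\mu_k\le M$, so $\Lambda_k=\mu_k-1/2$ there. Increase all $m$ signed coordinates of block $k$ at unit speed. Then $\Lambda_k$ grows at rate one, and no other $\Lambda_l$ decreases. The derivative of $F_b$ is at most $m-2m=-m$. The direction has norm $\sqrt m$, so $\|\nabla F_b(x)\|\ge\sqrt m$. ∎

**Lemma 3:** Let $b$ be uniformly random. Suppose that every update is $\nabla f_b(\mathbf w;Z)$, with $Z$ drawn independently from a law $P$ on $\Pi$ that does not depend on $b$. Suppose $P\ge(1-p)P_0$ as measures, where the law $P_0$ is invariant under permutations of the three coordinates. Then the output of any server after $R$ rounds matches block $T$ with probability at most
$$\frac{R\min\{1,Np\}}T+(NR+1)T2^{-m}.$$

*Proof:* Flag each update independently with probability $p$. Draw $Z$ from $P_0$ for unflagged updates, and from the remaining part of $P$ for flagged ones. Call a round *marked* if it contains a flagged update. By Markov's inequality, at least $T$ rounds are marked with probability at most $R\min\{1,Np\}/T$. Condition on a pattern of flags with fewer marked rounds. Let $k_t\le T$ be one plus the number of marked rounds before round $t$.

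Define the *$k$-truncation* of (7) as follows. Drop the terms after the $k$th. Replace the $k$th bracket by $\sum_aZ_aH_k^a$. In each $O_l$ with $l<k$, restrict the maximum to indices below $k$. The truncation depends only on $b^1,\dots,b^k$, and it has two further properties.

(i) If $x$ matches no block $l\ge k$, the truncation equals $\phi_b$ on the box around $x$. Indeed, $\mu_l\le m+1/16$ there for all $l\ge k$. These blocks contribute nothing to the maxima in the functions $O$, the last term of $\Lambda_k$ vanishes, and all later gates are negative.

(ii) If $Z\sim P_0$, the law of the gradient of the smoothed truncation at any $x$ does not depend on $b^k$. If $G_k\le0$ on the box, all $H_k^a$ vanish and this is clear. Otherwise the restricted $O_l$ vanish on the box for all $l<k$. Then $Z$ and $b^k$ enter only through $\sum_aZ_aH_k^a$, and the claim follows from Lemma 1 and the invariance of $P_0$.

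Consider the modified process that answers round $t$ with the smoothed $k_t$-truncation. Treat the output as one query in round $R+1$. By (ii) and induction, the conditional law of the transcript before round $t$, given $b$, depends only on $b^1,\dots,b^{k_t-1}$. A query in round $t$ therefore matches a given block $l\ge k_t$ with probability at most $2^{-m}$.

No such match occurs, except with probability $(NR+1)T2^{-m}$. In that case, (i) shows that the modified and true processes coincide when run with the same randomness. The output then does not match block $T$. ∎

The same proof allows flagged updates to carry side information that is generated, jointly with $Z$, independently of $b$.

**Scaling.** Set
$$m=\lceil10\ell\rceil,\qquad T=\Big\lfloor\frac X{4C_0^2m^3}\Big\rfloor,\qquad \kappa=2C_0m\epsilon,\qquad \lambda=\kappa/L.$$
The assumption $X\ge C\ell^3$ gives $T\ge1$, and the dimension is $mT\le X$. Replace $f_b(\mathbf w;Z)$ by $2\epsilon\lambda f_b(\mathbf w/\lambda;Z)$.

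By Lemma 2, the new $F_b$ is $L$-smooth with initial gap at most $\Delta$, and success requires matching block $T$. If $E[Z]=e_1$, the update is unbiased and has variance at most $\kappa^2E\|Z-e_1\|^2$.

Suppose $e^{-\ell}\le p\le1$ and $R\le T/(8\min\{1,Np\})$. Then $(NR+1)T\le e^{3\ell}$, and the bound of Lemma 3 is at most $1/4$. Hence any admissible noise law that satisfies the hypothesis of Lemma 3 with such a $p$ yields
$$R_{\rm blind}\ge\frac{cX}{\ell^3}\Big(1+\frac1{Np}\Big).\tag{8}$$
The noiseless choice $Z=e_1$ is always admissible, with $p=1$.

### B. Proofs of Theorem 1 and the Lower Bound in Corollary 2

Put $p=8\kappa^2/\sigma^2$. If $p\ge1$, then $\sigma^2/\epsilon^2\le C\ell^2$, and (2) follows from the noiseless case of (8). Assume $p<1$, and let $\alpha=\Pr(D\ge2)\le1/3$.

A data sample is a point $Z\in\Pi$ with law $Q$. Since $f_b$ is affine in $Z$, a mini-batch update uses the average of its samples. We construct $Q$ as a fixed point.

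Let $\mathcal Q$ be the set of laws on $\Pi$ that have mean $e_1$ and finite variance and are invariant under swapping coordinates 2 and 3. It is complete in the Wasserstein metric $W_2$.

For $Q\in\mathcal Q$, let $Q_1$ be the law of the average of $D$ independent samples from $Q$, conditioned on $D\ge2$. Use $D=2$ if $\alpha=0$, and take the average to be $e_1$ if $D=\infty$. Let $Q_2$ and $Q_3$ be the images of $Q_1$ under swapping coordinate 1 with coordinate 2 and 3, respectively. Define
$$P_0=\frac{Q_1+Q_2+Q_3}3,\qquad Q^\circ=\frac{P_0-\alpha Q_1}{1-\alpha}.$$
The law $P_0$ is permutation-invariant. Because $\alpha\le1/3$, $Q^\circ$ is a convex combination of $Q_1,Q_2,Q_3$ with fixed weights. Its mean $\bar z$ lies in the triangle with vertices $e_1,e_2,e_3$ and does not depend on $Q$.

Put $z^*=e_1+(1-p)(e_1-\bar z)/p$. Let $\Gamma(Q)$ be the mixture of $Q^\circ$, with weight $1-p$, and the point mass at $z^*$, with weight $p$. Then $\Gamma$ maps $\mathcal Q$ into itself.

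Couple two laws in $\mathcal Q$ optimally and average $D\ge2$ independent copies of the coupling. The differences have mean zero, so their mean square shrinks by a factor of at least two. Hence $\Gamma$ contracts $W_2$ by a factor $1/\sqrt2$, and it has a fixed point $Q$.

The variance $V=E_Q\|Z-e_1\|^2$ satisfies $V\le V/2+2+2/p$, so $V\le8/p$. The per-sample gradient variance is thus at most $\kappa^2V\le\sigma^2$. The coefficient vector of an update with hidden mini-batch size has law
$$\alpha Q_1+(1-\alpha)Q\ \ge\ (1-p)\big(\alpha Q_1+(1-\alpha)Q^\circ\big)=(1-p)P_0.$$
Since $p\ge\epsilon^2/\sigma^2\ge e^{-\ell}$, (8) gives (2).

For Corollary 2, also flag every audited update. The flag probability becomes at most $p+\gamma\le C\ell^2(\gamma+\epsilon^2/\sigma^2)$, and (8) applies again. If $p+\gamma\ge1$, the noiseless case suffices. ∎

### C. Proofs of Theorem 2 and Corollary 1

Let $\delta=C\ell^2\epsilon$, $s=s_\beta(\delta)$ and $r=r_\beta$. If $s\le2\delta$, then (4) follows from the noiseless case of (8). Assume $s>2\delta$.

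We have $r>\delta$, since otherwise $A(r)\le r^2\le\delta r$ and $s=r\le\delta$. We also have $s>r$, since otherwise $(1-\beta)r^2\le A(r)\le\delta r$ and $s\le3\delta/2$. Every radius of at least $\max\{r,E[q]/\delta\}$ satisfies the condition in (3), so $s\le E[q]/\delta$.

Let $t_j=2^jr$ for $j=0,\dots,n$, where $t_n<s\le2t_n$. Then $A(t_j)>\delta t_j$ for each $j$, and $n+1$ is at most a universal multiple of $\ell$.

Now measure $\delta,r,s,t_j$ in units of $\kappa$, and $q$ in units of $\kappa^2$. For a large enough constant $C$ in the definition of $\delta$,
$$\delta\ge\frac{5(n+1)}{1-3\beta}.\tag{9}$$
It suffices to construct conditional laws of $Z$ with mean $e_1$ and variance at most $q$ whose mixture is nearly permutation-invariant.

Realize $q$ as a nondecreasing function of a uniform variable on $[0,1]$. Let $\mathcal E$ be the event that this variable exceeds $\beta$. On $\mathcal E$ we have $q\ge r^2$. Define
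$$\omega_j=\frac{\min\{q,t_j^2\}\mathbf 1_{\mathcal E}}{E[\min\{q,t_j^2\}\mathbf 1_{\mathcal E}]}.$$
Then $E[\omega_j]=1$, and $\omega_0=1/(1-\beta)$ on $\mathcal E$. By monotonicity, the denominator is at least $(1-\beta)A(t_j)$. Therefore
$$\omega_j\le\frac{\min\{q,t_j^2\}}{(1-\beta)\delta t_j}.\tag{10}$$

Let $o=(1,1,1)/3$ and $\bar e_a=e_a-o$, so that $\bar e_1+\bar e_2+\bar e_3=0$ and $\|\bar e_a\|\le1$. Outside $\mathcal E$, set $Z=e_1$. On $\mathcal E$, give $Z$ the following masses:

- $\beta/(1-\beta)$ at each of $e_2$ and $e_3$;
- $\omega_j/t_j$ at $o+t_j\bar e_1$, for $0\le j\le n$;
- $\omega_{j+1}/t_j$ at each of $o+t_j\bar e_2$ and $o+t_j\bar e_3$, for $0\le j<n$;
- the remaining mass at $o$.

By (9) and (10), the first three groups have total mass at most
$$\frac{2\beta}{1-\beta}+\frac{5(n+1)}{(1-\beta)\delta}\le1,$$
so this is a probability law. Its mean is
$$o+\Big(-\frac\beta{1-\beta}+\sum_{j=0}^n\omega_j-\sum_{j=0}^{n-1}\omega_{j+1}\Big)\bar e_1=e_1.$$
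Its variance is at most its second moment about $o$, which is at most
$$1+2\sum_{j=0}^n\omega_jt_j\le1+\frac{2(n+1)q}{(1-\beta)\delta}\le1+\frac{2q}5\le q.$$
The last step uses $q\ge r^2>\delta^2\ge25$. Averaging over the uniform variable given $q$ preserves both the mean and the variance bound.

Unconditionally, $Z$ has mass $\beta$ at each $e_a$, mass $1/t_j$ at each $o+t_j\bar e_a$ for $j<n$, and some mass at $o$. This part is permutation-invariant. The only other mass is $p=1/t_n\le2/s$, at $o+t_n\bar e_1$. In the original units,
$$\frac s{2\kappa}\le\frac1p\le\frac{E[q]}{\delta\kappa}\le e^\ell.$$
Hence (8) gives (4). ∎

For Corollary 1, take $\beta=1/4$. For $\sqrt{q_{\min}}\le t\le\sqrt{q_{\max}}$,
$$A(t)\ge\max\Big\{q_{\min},\frac{t^2E[q]}{q_{\max}}\Big\}\ge t\sqrt{\frac{q_{\min}E[q]}{q_{\max}}}>\delta t.$$
For larger $t$ we have $A(t)=E[q]$. Thus $s_\beta(\delta)=E[q]/\delta$, and (4) gives the first claim. The second follows from (1), because $\epsilon^2\le q_{\min}$. ∎

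### D. Proofs of the Upper Bounds

Take $S=\lceil40X\rceil$ steps of the form $\mathbf w_{t+1}=\mathbf w_t-h_t/L$. Smoothness gives
$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac{\|\nabla F(\mathbf w_t)\|^2-\|h_t-\nabla F(\mathbf w_t)\|^2}{2L},$$
and hence
$$\frac1S\sum_{t<S}\|\nabla F(\mathbf w_t)\|^2\le\frac{\epsilon^2}{20}+\frac1S\sum_{t<S}\|h_t-\nabla F(\mathbf w_t)\|^2.\tag{11}$$
If each $h_t$ has mean squared error at most $\epsilon^2/20$, a uniformly chosen iterate fails with probability at most $1/10$.

*Proof of Proposition 1:* A blind server averages $1+\lceil20E[q]/\epsilon^2\rceil$ updates per step.

An aware server gives each update the weight $\nu=\min\{1,\epsilon^2/q\}$ and collects updates until the weights sum to at least 20. Since $\nu q\le\epsilon^2$, the weighted average has conditional variance at most $\epsilon^2/20$. By Wald's identity, a step takes at most $1+21/(NE[\nu])$ rounds in expectation. Stopping after ten times the resulting bound on the expected total adds at most $1/10$ to the failure probability. ∎

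The upper bound in Corollary 2 follows by choosing the better of two strategies. One is plain averaging. The other waits in each step for an audited exact update, which takes at most $1+1/(N\alpha\gamma)$ rounds in expectation, and is stopped in the same way.

*Proof of Theorem 3:* Choose $C_1\ge1$ with $\beta(1-C_1^{-2})>1/2$. Set
$$\delta=c\epsilon,\quad s=s_\beta(\delta),\quad\tau=6C_1s,\quad n_0=\lceil C\ln(2+X)\rceil,\quad n_1=1+\lceil s/\delta\rceil.$$
Fix a step and write $\bar g=\nabla F(\mathbf w_t)$. By Chebyshev's inequality, an update lies within $C_1r_\beta$ of $\bar g$ with probability at least $\beta(1-C_1^{-2})$. By Hoeffding's inequality, more than half of the first $n_0$ updates do so, except with probability $1/(10S)$. Call the step *good* in that case.

In a good step, the pilot's ball has radius at most $2C_1r_\beta$ and contains one of these updates. The pilot is therefore within $3C_1r_\beta\le\tau/2$ of $\bar g$. If $s=0$, this gives $h_t=\bar g$.

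Suppose $s>0$. Let $g$ be one of the other $n_1$ updates and $\tilde g$ its projection. The projection ball contains the ball of radius $\tau/2$ around $\bar g$. Thus
$$\|\tilde g-\bar g\|\le\min\{\|g-\bar g\|,2\tau\},\qquad\|\tilde g-g\|\le\frac{2\|g-\bar g\|^2}\tau.$$
Given $q$, the bias of $\tilde g$ is at most $\min\{2\tau,2q/\tau\}$. Since $A(ks)\le k^2A(s)$ for $k\ge1$,
$$\|E\tilde g-\bar g\|\le\frac{2A(\tau)}\tau\le12C_1\delta,\qquad E\|\tilde g-\bar g\|^2\le A(2\tau)\le144C_1^2\delta s.$$
In a good step, $h_t$ therefore has conditional mean squared error at most $288C_1^2\delta^2$. This is at most $\epsilon^2/20$ for small $c$.

Multiply (11) by the indicator that all steps are good, and bound that indicator in the $t$th error term by the indicator that step $t$ is good. Markov's inequality then gives a total failure probability of at most $1/5$. The algorithm uses $S\lceil(n_0+n_1)/N\rceil$ rounds, which proves (5). ∎

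*Proof of Proposition 2:* Pick $k=\lceil2/\alpha\rceil$ users. At least one is exact, except with probability $e^{-2}$. Run a separate $S$-step descent with each of these users' updates, in parallel. From each run keep the iterate whose reported gradient is smallest. By (11), an exact user's candidate has gradient norm at most $\epsilon/2$.

Now use all users to average $1+\lceil64k\sigma^2/\epsilon^2\rceil$ fresh updates at each candidate. By Chebyshev's inequality, all $k$ estimates are accurate to $\epsilon/4$, except with probability $1/4$. The candidate with the smallest estimated norm then has gradient norm at most $\epsilon$. The failure probability is at most $e^{-2}+1/4<1/2$, and the number of rounds is as claimed. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

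[2] Y. Zhao and X. Gong, "Quality-aware distributed computation for cost-effective non-convex and asynchronous wireless federated learning," in *WiOpt*, 2021.

[3] Y. Zhao, X. Gong, and S. Mao, "Truthful incentive mechanism for federated learning with crowdsourced data labeling," in *IEEE INFOCOM*, 2023.

[4] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," in *ICLR*, 2025.

[5] H. Chen, K. Wei, and L. Luo, "Decentralized non-convex stochastic optimization with heterogeneous variance," arXiv:2602.11789, 2026.

[6] J. Zhang, H. Lin, S. Das, S. Sra, and A. Jadbabaie, "Beyond worst-case analysis in stochastic approximation: Moment estimation improves instance complexity," in *ICML*, 2022.

[7] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM Journal on Optimization*, vol. 23, no. 4, 2013.

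[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.

[9] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[10] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *COLT*, 2021.

[11] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, no. 4, 1994.

[12] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM Journal on Optimization*, vol. 22, no. 2, 2012.

[13] F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi, "Learning entangled single-sample Gaussians," in *SODA*, 2014.

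[14] L. Devroye, S. Lattanzi, G. Lugosi, and N. Zhivotovskiy, "On mean estimation for heteroscedastic random variables," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 59, no. 1, 2023.

[15] S. Compton and G. Valiant, "Near-optimal mean estimation with unknown, heteroskedastic variances," in *STOC*, 2024.

[16] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *STOC*, 2017.

[17] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *ICML*, 2021.

[18] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *Journal of Machine Learning Research*, vol. 17, 2016.
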